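# Delay–Cost Exponents of Finite-State Mobile Edge Computing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyapunov control operates a mobile edge computing (MEC) network within $O(1/V)$ of its minimum cost with average delay $O(V)$. We determine how far this guarantee can be improved in the model of Cai, Llorca, Tulino and Molisch. We assume i.i.d. arrivals and channel gains with finitely many values, a load in the interior of the capacity region, and a controller that may be centralized and know the statistics. The least delay at excess cost $1/V$ is then either $O(\log V)$, or $\Theta(V^\alpha)$ for a rational $\alpha\in(0,1]$. Conversely, every such rational is the exponent of an explicit network with Shannon-rate links and linear prices. The network follows the binary expansion of $\alpha$: a server sharing an unpriced power budget supplies a digit 0, and a user choosing between two servers supplies a digit 1. We also determine exactly which exponents remain when either feature is removed.

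## I. Introduction

Interactive applications offload computation from user equipments (UEs) to edge servers. An operator who tolerates some queueing can smooth out bursts and wait for good channels, and so lower its cost. Cai *et al.* [1], building on [2], formulate this tradeoff for multi-hop MEC networks. Their algorithm has excess cost $O(1/V)$ and delay $O(V)$. The wireless part of their model has two features that a single link lacks:

- *Power sharing:* a server divides one power budget among simultaneous downlinks.
- *Association:* a UE transmits to at most one server in each slot.

The best possible tradeoff is understood in several other settings. Berry and Gallager [3] prove an $\Omega(\sqrt V)$ delay bound for a fading link with a strictly convex power function. Neely [4] extends it to multiuser downlinks and attains $O(\sqrt V\log V)$, or $O(\log V)$ in piecewise linear cases. For general networks, Huang and Neely [5] attain $O(\log^2V)$ or $O(\sqrt V\log^2V)$ under local conditions on the dual function, while dropping a small fraction of packets. Vineeth and Mukherji [6] find bounded, $\Omega(\log V)$ and $\Omega(V)$ regimes for monotone policies on one link. To our knowledge, $1/2$ and $1$ are the only positive exponents previously established for models of this kind.

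We show that the two features above produce many more exponents, and we find all of them. For finite-state i.i.d. networks with interior load, our contributions are the following.

- We prove that the optimal delay is $O(\log V)$ or $\Theta(V^\alpha)$ with $\alpha$ rational. The polynomial bounds match up to constants. They need no smoothness assumption, unique multiplier or packet dropping.
- We construct a network with exponent $\alpha$ for every rational $\alpha\in(0,1]$.
- We prove a lower bound on the number of wireless components that a given exponent requires. Together with the construction, it yields Table I.

**Table I. The exact set of positive exponents in each class of networks**

| | At most one uplink per UE | Several uplinks allowed |
|---|---|---|
| All transmit power is priced | $\frac12$ and $1$ | $\frac12,\frac34,\frac78,\dots$ and $1$ |
| Unpriced power is allowed | $1,\frac12,\frac14,\frac18,\dots$ | all rationals in $(0,1]$ |

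We borrow several ideas. Representing a rational power by inequalities $s^2\le xy$ is standard in conic optimization [7], [8]. Exponents $2^{-k}$ are familiar from error bounds for degenerate convex systems [9], [10]. Our lower bound on delay develops the drift argument of [3], and our policy uses buffer steering in the spirit of [3], [4].

## II. System Model

We use the model of [1]. Servers are joined by directed wired links, and UEs communicate with servers over wireless links. A UE handles only its own packets.

Each CPU and each wired link operates at one of finitely many levels, with a capacity and a setup cost for each level. It also has a price per unit of use. All costs are nonnegative, and a node may have no computing capacity.

### A. Wireless Transmission Model

With gain $g_{ij}$ and power $p_{ij}$, link $(i,j)$ carries up to $\beta\ln(1+g_{ij}p_{ij})$ packets per slot. Transmitter $i$ obeys $\sum_jp_{ij}\le P_i$, where $P_i>0$, and pays $c_i\sum_jp_{ij}$. Its power is *priced* if $c_i>0$ and *unpriced* if $c_i=0$.

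A UE activates at most one uplink per slot. As in the constraints of [1], it may receive from several servers.

### B. Service Model and Queueing System

A service is a chain of functions. Each function has a positive workload and scales the size of its stream by a factor $\xi>0$. Packets arrive at a UE and must return to it fully processed. Flows are real-valued.

There is one queue for each node, user, service and processing stage. Transmissions and processing steps are *arcs* between these queues. The backlog evolves as

$$Q(t+1)=Q(t)+N\mu(t)+a(t),\qquad Q(0)=0.$$

Here $a(t)$ is the arrival vector, with mean $\lambda$, and $\mu(t)\ge0$ lists the arc flows. The column of $N$ for an arc has $-1$ at its tail. At its head it has $1$ for a transmission and $\xi$ for a processing step, unless the arc completes delivery.

No queue sends more than it holds. The planned flows of [1] can be truncated to meet this condition at no extra cost.

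We delete all queues and arcs that lie on no arrival-to-delivery walk through resources of positive capacity. They are either unreachable or dead ends, so they cannot reduce cost or delay. Let $n$ queues remain.

### C. Problem Formulation

A policy chooses its action from the past and the current gains $g(t)$. It may be centralized and randomized, and it may know the statistics. With $h(t)$ the cost in slot $t$, its average cost and delay are

$$\overline{h_1}=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,h(t),\qquad \overline{h_2}=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,\kappa\cdot Q(t).$$

As in [1], the positive vector $\kappa$ converts backlog to input size and divides by the total arrival rate. We assume throughout:

- **(A1)** The pairs $(a(t),g(t))$ are i.i.d. and take finitely many values.
- **(A2)** The arrival rates are positive and lie in the interior of the capacity region.

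Let $h^\star=h^\star(\lambda)$ be the infimum of the cost over policies with finite delay. We study

$$D(V)=\inf\{\overline{h_2}:\ \overline{h_1}\le h^\star+1/V\},\qquad V\to\infty .$$

Constants $c,C>0$ may depend on the network and change from line to line. We write $\asymp$ for equality up to such constants.

## III. The Tradeoff Exponent

Let $\pi_g>0$ be the probability of channel state $g$. Let $\mathcal A_g$ be the compact set of flow–cost pairs $y=(\mu,h)$ that the resources permit in that state. The least cost of producing a mean backlog drift $b\in\mathbb R^n$ is

$$G(b)=\min\Big\{\sum_g\pi_gh_g:\ (\mu_g,h_g)\in\operatorname{conv}\mathcal A_g,\ \ \lambda+N\sum_g\pi_g\mu_g=b\Big\}.\tag{1}$$

The function $G$ is convex. At $b=0$, program (1) is the characterization of capacity and minimum cost in [1, Theorem 1], with surplus flow discarded. Thus $G(0)=h^\star$.

**Lemma 1.** $G$ is finite and Lipschitz in a neighborhood of $0$.

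*Proof:* See Appendix A. ∎

Fix a minimizer $y_g^\star=(\mu_g^\star,h_g^\star)$ for $b=0$, and define

$$Z=a+N\mu^\star_g,\qquad H(b)=G(b)+G(-b)-2G(0),\qquad K_\delta=\{b:H(b)\le\delta\}.$$

The random vector $Z$ has mean zero. It is the backlog fluctuation left by the optimal static allocation. The set $K_\delta$ is compact, convex and symmetric. For small $\delta$ it contains a ball of radius $c\delta$.

We call a set *definable* if it has a first-order description over the reals using polynomials and analytic functions restricted to compact boxes. We use two standard facts [11], [12].

- **(F1)** A definable family of nonempty sets has a definable selection.
- **(F2)** For small $\delta>0$, a bounded definable function of $\delta$ equals a convergent power series in $\delta^{1/k}$, for some integer $k\ge1$. This is its *Puiseux series*.

By (A1) and Carathéodory's theorem, the family $K_\delta$ is definable. Hence, for each $v\ne0$,

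$$\varepsilon_v(\delta):=\max\{\varepsilon:\varepsilon v\in K_\delta\}\asymp\delta^{\alpha(v)}\qquad(\delta\to0)$$

with a rational $\alpha(v)\in[0,1]$. Put $\alpha(0)=0$. The *exponent of the network* is

$$\alpha=\max\{\alpha(v):\ \mathbb P(Z=v)>0\}.$$

**Theorem 1.** Assume (A1)–(A2). If $\alpha>0$, then $D(V)=\Theta(V^\alpha)$. If $\alpha=0$, then $D(V)=O(\log V)$.

*Proof:* See Appendix A. ∎

To interpret the theorem, note that holding a random walk within distance $R$ requires a drift of order $1/R$ in both directions. Excess cost $\delta$ buys a drift of order $\delta^\alpha$.

## IV. Networks with a Prescribed Exponent

Fix a rational $\alpha\in(0,1]$. For $\sigma\in(0,1)$, define the successor

$$\sigma'=\begin{cases}2\sigma,&\sigma\le1/2,\\ 2\sigma-1,&\sigma>1/2.\end{cases}$$

Let $\mathcal S=\{\alpha,\alpha',\alpha'',\dots\}$, stopping if $1$ is reached. This set is finite.

### A. Backbone and Source

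Take $\beta=1$ and no setup costs. There is one service, consisting of one function with workload $1$ and $\xi=1/2$.

A resource is *ample* if it has capacity $10$ and price $0$. An ample wireless link has gain $1$ and is the only outgoing wireless link of its transmitter. Every UE has a CPU of capacity $10$, with price $1$ unless stated otherwise. No arrival rate will exceed $4$, so (A2) holds.

For each $\sigma\in\mathcal S$, create a *bottleneck* $L_\sigma$. This is a zero-price wired link between two new servers without CPUs. Its capacity is the sum of the *nominal loads* assigned to it below. For $\sigma<1$, add an ample wire from the head of $L_{\sigma'}$ to the tail of $L_\sigma$.

We say that a UE *exits after* $L_\sigma$ if it has a private server with an ample CPU, fed by an ample wire from the head of $L_\sigma$. The only outgoing link of that server is an ample downlink to the UE.

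The *source* UE receives $0$ or $4$ packets per slot with equal probability. This is the only randomness in the network. The source has an ample uplink to a private server, which has an ample CPU and an ample wire to the tail of $L_\alpha$. The source exits after $L_\alpha$. Nominally it offloads everything, which places load $1$ on $L_\alpha$.

### B. Wireless Gadgets

Each $\sigma\in\mathcal S\setminus\{1\}$ receives one gadget. The gadget can relieve $L_\sigma$ by adding load to $L_{\sigma'}$.

*1) Sharing gadget, for $\sigma\le1/2$.* Two UEs $u,v$ each receive $4$ packets per slot. They have ample uplinks to a common server, which has:

- an ample CPU and an ample wire to the tail of $L_{\sigma'}$;
- downlinks of gain $1$ to $u$ and $v$, sharing the unpriced budget $2(e-1)$.

UE $v$ exits after $L_{\sigma'}$, and $u$ exits after $L_\sigma$. Nominally the common server processes everything and sends at rate $1$ on each downlink. The remaining output places load $2$ on $L_{\sigma'}$ and load $1$ on $L_\sigma$.

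*2) Association gadget, for $\sigma>1/2$.* One UE receives $3$ packets per slot. It has CPU price $q=e^3+1$, power price $1$ and power budget $e^3-e^2$. It exits after $L_\sigma$ and has two uplinks:

- One has gain $e^{-2}$ and leads to a server $A$. This server has no CPU, and an ample wire to the tail of $L_\sigma$.
- The other has gain $1$ and leads to a server $B$. This server has an ample CPU, and a wire of capacity $10$ and price $2(q-e^2)$ to the tail of $L_{\sigma'}$.

Nominally the UE sends to $A$ at full power, which gives rate $1$, and processes the rest locally. This places load $1$ on $L_\sigma$ and none on $L_{\sigma'}$.

### C. Performance Analysis

**Theorem 2.** For every rational $\alpha\in(0,1]$, the network above satisfies (A1)–(A2) and has $D(V)=\Theta(V^\alpha)$. Moreover:

1. If $\alpha=2^{-k}$ with $k\ge0$, every UE has one uplink.
2. If $\alpha=1$, or $\alpha=1-2^{-k}$ with $k\ge1$, there is a variant with the same exponent in which all power is priced. For $\alpha\in\{1/2,1\}$, every UE in this variant has one uplink.

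*Proof:* See Appendix B. ∎

For example, $\alpha=1/3$ gives $\mathcal S=\{1/3,2/3\}$ and a network with four UEs. At excess cost $\delta$, the largest reliefs of the two bottlenecks satisfy $s_{1/3}^2\asymp s_{2/3}$ and $s_{2/3}^2\asymp\delta\,s_{1/3}$. Hence $s_{1/3}\asymp\delta^{1/3}$. Attaching the source to the other bottleneck gives the network for $\alpha=2/3$.

## V. Components Required by an Exponent

For a network with exponent $\alpha\in(0,1)$, let

$$\mathcal O=\{2^i\alpha\bmod1:\ i\ge0\}\setminus\{0,\tfrac12\}.$$

We use the following counts:

- $m_0$ and $m_1$: the numbers of elements of $\mathcal O$ below and above $1/2$;
- $n_0$: the number of servers with unpriced power and at least two downlinks;
- $n_1$: the total number of uplinks of those UEs that have priced power and at least two uplinks;
- $\Gamma$: the number of channel states.

**Theorem 3.** Under (A1)–(A2), $m_0\le2\Gamma n_0$ and $m_1\le2\Gamma n_1$.

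*Proof:* See Appendix C. ∎

The network of Section IV has $\Gamma=1$, $n_0\le m_0+1$ and $n_1=2m_1$. Among networks with static channels, these counts are therefore optimal up to a constant factor and one extra server.

**Corollary 1.** Under (A1)–(A2), the positive exponents in the four classes of Table I are exactly those listed.

*Proof:* Theorem 2 realizes every entry, and every exponent is a rational in $[0,1]$. Let $0<\alpha<1$.

If all power is priced, then $n_0=0$, so $m_0=0$. The orbit of $\alpha$ then stays above $1/2$ until it hits $1/2$. Its distance from $1$ doubles at each step, so $\alpha=1-2^{-k}$.

If no UE has two uplinks, then $m_1=0$, and the same argument with the distance from $0$ gives $\alpha=2^{-k}$. If both restrictions hold, $\alpha=1/2$. ∎

## VI. Conclusions

For finite-state networks with interior load, the $O(V)$ delay guarantee of [1] is unimprovable when $\alpha=1$. It can be improved to exactly order $V^\alpha$ when $0<\alpha<1$, and to $O(\log V)$ when $\alpha=0$. Power sharing and association together generate every rational exponent in $(0,1]$.

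The examples use exactly tuned capacities and prices, and we do not claim that their exponents survive perturbation. Continuous fading laws, distributed implementation and the finer behavior at $\alpha=0$ are not covered.

## Appendix A: Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1:* The set $\mathcal F$ of mean flows $\sum_g\pi_g\mu_g$ is convex. It contains a small cube $[0,c]^{\text{arcs}}$, since each arc can carry positive flow on its own.

By (A2), some $f\in\mathcal F$ carries $(1+\eta)\lambda$ with $\eta>0$. Since every arc lies on an arrival-to-delivery walk, some flow $f'$ carries $\lambda$ and is positive on every arc, ignoring capacities. For small $s>0$, the flow

$$\frac{1-s}{1+\eta}f+sf'$$

carries $\lambda$. It is interior to $\mathcal F$, because $sf'$ is interior to $\frac{\eta}{1+\eta}[0,c]^{\text{arcs}}$.

Every queue has a path to delivery, so $N$ is onto. Thus $G$ is finite near $0$, and convexity makes it Lipschitz there. ∎

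The lower bound uses one direction that is expensive to control for all small $\delta$.

**Lemma 2.** Suppose $\alpha(v)=\alpha>0$. There is a vector $\theta$ with $\theta\cdot v=1$ such that $|\theta\cdot b|\le C\delta^\alpha$ for all small $\delta$ and all $b\in K_\delta$.

*Proof:* Since $K_\delta$ is convex and symmetric, $U=\{u:\alpha(u)<\alpha\}$ is a subspace. It does not contain $v$. Choose $\theta\perp U$ with $\theta\cdot v=1$.

By (F1) and (F2), we can select a maximizer of $\theta\cdot b$ over $K_\delta$ of the form

$$b(\delta)=\sum_{j=1}^m\delta^{\omega_j}v_j+O(\delta),\qquad 0\le\omega_1<\dots<\omega_m<1.$$

The vectors $b(2^{-i}\delta)$, $0\le i<m$, lie in $K_\delta$. The Vandermonde matrix $(2^{-i\omega_j})$ is invertible. So each $\delta^{\omega_j}v_j$ is a fixed linear combination of these vectors, plus $O(\delta)$.

Since $K_\delta$ contains a ball of radius $c\delta$, we get $\delta^{\omega_j}v_j\in CK_\delta$. Hence $\alpha(v_j)\le\omega_j$, and $\theta\cdot v_j=0$ whenever $\omega_j<\alpha$. Therefore $\theta\cdot b(\delta)=O(\delta^\alpha)$. ∎

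### Lower bound

Let $\alpha>0$, and apply Lemma 2 to a value $v$ of $Z$ with $\alpha(v)=\alpha$. Take any policy with $\overline{h_1}\le h^\star+\delta$ and $\overline{h_2}<\infty$.

Sample $(Q,a,g,\mu,h)$ at a uniform time in $\{0,\dots,T-1\}$. These laws are tight, so we may pass to a weak limit along a subsequence. Put $\Delta=a+N\mu$. In the limit:

- $(a,g)$ has its original law and is independent of $Q$;
- $(\mu,h)\in\mathcal A_g$ and $\mathbb Eh\le h^\star+\delta$;
- $Q+\Delta$ has the law of $Q$, and $\mathbb E|Q|\le C\overline{h_2}$.

In particular, $\mathbb E\Delta=0$.

Let $E$ be the event $\theta\cdot(\Delta-Z)>0$. Use $(\mu,h)$ on $E$ and $y_g^\star$ off $E$, and take conditional expectations given $g$. This is feasible in (1) with

$$b=\mathbb E[(\Delta-Z)1_E].$$

Exchanging $E$ with its complement gives drift $-b$. The two costs sum to $\mathbb Eh+h^\star$, so $b\in K_\delta$. Lemma 2 yields

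$$\mathbb E|\theta\cdot(\Delta-Z)|=2\,\theta\cdot b\le C\delta^\alpha.\tag{2}$$

Set $X=\theta\cdot Q$, $M=2\mathbb E|X|+\max|\theta\cdot Z|$ and $f(x)=\sqrt{x^2+M^2}$. The function $f$ is convex and $1$-Lipschitz, with $f''\ge1/(12M)$ on $[-2M,2M]$. Also $\mathbb P(|X|\le M)\ge1/2$. Since $\theta\cdot Z$ is centered and independent of $X$,

$$\mathbb Ef(X+\theta\cdot Z)-\mathbb Ef(X)\ge\frac{\mathbb E(\theta\cdot Z)^2}{48M}.$$

We have $\mathbb Ef(X)=\mathbb Ef(X+\theta\cdot\Delta)$, so (2) bounds the left side by $C\delta^\alpha$. The numerator on the right is a positive constant. Hence $M\ge c\delta^{-\alpha}$, and $\overline{h_2}\ge c\delta^{-\alpha}$ for small $\delta$.

### Upper bound

We begin with a scalar control problem.

**Lemma 3.** Let $\zeta_l$ be i.i.d. real variables with mean zero and exponential tails. Let $x_0=0$ and $x_{l+1}=x_l+u_l+\zeta_l$, where $u_l$ is chosen before $\zeta_l$ is seen. Fix $\eta\in(0,1]$. For large $R$ and any integer $J\ge R^2$, each of the following can be achieved with $|u_l|\le\eta$.

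1. For any fixed $p\ge1$ and $m\ge\max(p,3)$,
$$\mathbb E\sum_{l<J}|u_l|^p\le CJR^{-p},\qquad \mathbb P\big(\max_{l\le J}|x_l|>R\big)\le CJR^{-m}.$$
2. $\mathbb P(\max_{l\le J}|x_l|>R)\le CJe^{-cR}$.

*Proof:* (1) Put

$$d_l=R-|x_l|,\qquad u_l=-K\operatorname{sgn}(x_l)/d_l,\qquad \Psi(x)=(R-x)^{2-m}+(R+x)^{2-m}.$$

The constant $K$ is fixed below. Choose a constant $d_*$ with $K/d_*\le\min(\eta,d_*/4)$.

Step $l$ *fails* if $d_l<2d_*$ or $|\zeta_l|>d_l/4$. Steps up to and including the first failure are *live*. After that, use $u_l=0$. A live step that does not fail has $d_{l+1}\ge d_l/2$. So every live step has $d_l\ge d_*$ and $|u_l|\le\min(\eta,d_l/4)$.

At a live step, $|\Psi'(x_l)|\le Cd_l^{1-m}$, and $\Psi''\le Cd_l^{-m}$ within distance $d_l/2$ of $x_l$. On the event $|\zeta_l|>d_l/4$, we have $|u_l+\zeta_l|\le8\zeta_l^2/d_l$. Taylor's theorem therefore gives

$$\mathbb E\big[\Psi(x_{l+1})1_{\{l\text{ does not fail}\}}\mid\text{past}\big]\le\Psi(x_l)-K|\Psi'(x_l)|/d_l+C_0d_l^{-m},$$

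where $C_0$ does not depend on $K$.

If $|x_l|\ge R/2$, then $|\Psi'(x_l)|\ge d_l^{1-m}/2$. Otherwise $d_l>R/2$. With $K=2(C_0+1)$, the right side is thus at most $\Psi(x_l)-d_l^{-m}+CR^{-m}$. Summing over $l$ gives

$$\mathbb E\sum_{l<J,\ l\text{ live}}d_l^{-m}\le2R^{2-m}+CJR^{-m}\le CJR^{-m}.$$

A live step fails with conditional probability at most $Cd_l^{-m}$, by Markov's inequality. Also $|u_l|^p\le K^pR^{m-p}d_l^{-m}$. Both claims follow.

(2) Use $u_l=-\eta\operatorname{sgn}(x_l)$. Choose $s>0$ with $\mathbb Ee^{\pm s\zeta_l}\le e^{s\eta/2}$. Then

$$\mathbb E\cosh(sx_{l+1})\le e^{-s\eta/2}\,\mathbb E\cosh(sx_l)+C.$$

So these expectations are bounded. Apply Markov's inequality and a union bound. ∎

We now build the policy for a small $\delta>0$.

*Step 1: Realizing relaxed actions.* Suppose a causal rule selects $y(t)=(\mu(t),h(t))\in\operatorname{conv}\mathcal A_{g(t)}$. Put $S(t)=\sum_{s<t}(a(s)+N\mu(s))$. We claim that some policy has no greater average cost and satisfies

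$$Q_j(t)\le C+\max_{s\le t}\big(S_j(t)-S_j(s)\big).\tag{3}$$

We use a standard Shapley–Folkman type argument. Let $k$ be the dimension of the action space. For each $g$, maintain a point $w_g\in k\operatorname{conv}\mathcal A_g$. When $g$ occurs, Carathéodory's theorem writes $w_g+y(t)$ as a nonnegative combination of $k+1$ points of $\mathcal A_g$, with total weight $k+1$.

One of these points has weight at least $1$. Plan that action, and subtract it from $w_g+y(t)$ to obtain the new $w_g$. Cumulative planned and relaxed actions then differ by a bounded vector.

Truncate planned flows when packets are missing. Then $Q_j(t+1)$ is at most the larger of $C$ and $Q_j(t)$ plus the planned net input. Iterating gives (3).

*Step 2: Frames.* End a frame as soon as every channel state has appeared in it. Frame lengths are i.i.d. with exponential tails.

At the start of frame $l$, choose a small vector $b_l$, and let $y_g(b_l)$ solve (1). At the first appearance of state $g$ in the frame, select

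$$y_g^\star+\pi_g\big(y_g(b_l)-y_g^\star\big).$$

In all other slots, select $y_g^\star$. Over the frame, $S$ changes by exactly $\zeta_l+b_l$, where $\zeta_l$ is the sum of $Z$ over its slots. The cost exceeds $\sum_th^\star_{g(t)}$ by exactly $G(b_l)-G(0)$. The $\zeta_l$ are i.i.d. with exponential tails, and they are centered by Wald's identity.

*Step 3: Episodes.* From the values of $Z$, choose a basis of their span. Let $u$ have coordinates $u^{(i)}\in[-\eta,\eta]$ in this basis, with $\eta$ small. Convexity and the definition of $\alpha$ give

$$H(u)\le C\sum_i|u^{(i)}|^{1/\alpha}\quad(\alpha>0),\qquad H(u)=0\quad(\alpha=0).$$

Group frames into episodes of $J=\lceil\delta^{-3}\rceil$ frames. In each episode, restart from $x_0=0$, run Lemma 3 in every coordinate, and set

$$b_l=u_l-\delta\mathbf 1.$$

If $\alpha>0$, use part 1 with $R=\delta^{-\alpha}$, $p=1/\alpha$ and $m=16/\alpha$. If $\alpha=0$, use part 2 with $R$ a large multiple of $\ln(1/\delta)$.

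An episode is *bad* if a coordinate of some $x_l$ leaves $[-R,R]$, or if some frame is longer than $R$. For small $\delta$, this has probability at most $\delta^{12}$. Episodes are i.i.d., and their lengths $T_i\ge J$ satisfy $\mathbb ET_i^4\le CJ^4$. By Cauchy–Schwarz,

$$\mathbb E[T_i1_{\rm bad}]\le C\delta^3,\qquad\mathbb E[T_i^21_{\rm bad}]\le C.\tag{4}$$

*Step 4: Cost.* Let $\gamma$ be a subgradient of $G$ at $0$. By Lemma 1 and the inequality $G(-u)\ge G(0)-\gamma\cdot u$,

$$G(b_l)-G(0)\le H(u_l)+\gamma\cdot u_l+C\delta.$$

We have $\mathbb E\sum_lH(u_l)\le CJ\delta$. Also $\mathbb E\sum_lu_l=\mathbb Ex_J=O(R)$, by (4) and $|x_J|\le CT_i$. Since $R\le J\delta$, the expected excess cost of an episode is at most $CJ\delta$. The renewal–reward theorem gives $\overline{h_1}\le h^\star+C\delta$.

*Step 5: Delay.* Fix a queue $j$. Within a good episode, $S_j$ rises by at most $CR$ over any interval. Its total change over that episode is at most $CR-J\delta\le-1$. In a bad episode, both quantities are at most $CT_i$.

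Put $Y_i=-1$ for good episodes and $Y_i=CT_i$ for bad ones. By (3), throughout episode $i$,

$$Q_j(t)\le CR+CT_i1_{\rm bad}+M_i,\qquad M_i=\max_{k\le i}\sum_{l=k}^{i-1}Y_l.$$

By (4), $\mathbb EY_i\le-1/2$ and $\mathbb EY_i^2\le C$. Kingman's bound for a random walk with negative drift [13] gives $\mathbb EM_i\le\mathbb EY_1^2/(2|\mathbb EY_1|)\le C$.

Since $M_i$ is independent of episode $i$, the expected sum of $Q_j(t)$ over that episode is at most $CJR$. At most $T/J+1$ episodes start before time $T$, so $\overline{h_2}\le CR$. Taking $\delta=1/(CV)$ completes the proof. ∎

## Appendix B: Proof of Theorem 2

Let $\mathbf e$ be the unit vector of the source's input queue. The channels are static, so $Z=\pm2\mathbf e$, and $G(-\varepsilon\mathbf e)=h^\star(\lambda+\varepsilon\mathbf e)$. By Theorem 1, it suffices to prove $H(\varepsilon\mathbf e)\asymp\varepsilon^{1/\alpha}$ as $\varepsilon\downarrow0$.

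### Routes

Measure each UE's mean flow in input packets. Decompose it into paths and cycles of the queue graph, and delete the cycles. Each remaining path is either local, or uses exactly one uplink and one downlink. The topology forces the following on nonlocal paths.

- A source path crosses $L_\alpha$.
- In a sharing gadget, a path that avoids the shared downlinks crosses $L_{\sigma'}$. If it belongs to $u$, it also crosses $L_\sigma$.
- A path through $A$ crosses $L_\sigma$ unprocessed, because it meets no CPU earlier.
- A path through $B$ crosses the priced wire, $L_{\sigma'}$ and $L_\sigma$.

Each such path can be replaced by the direct route, processed at the first server CPU it meets. This increases neither the cost nor any bottleneck load, and the ample capacities suffice. We use only these routes.

For the gadget at $\sigma$, measure three quantities relative to nominal operation:

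- $k_\sigma$, its excess cost;
- $s_\sigma$, the decrease in its load on $L_\sigma$;
- $d_\sigma$, the increase in its load on $L_{\sigma'}$.

### Sharing gadget

Let $w_u,w_v$ be the amounts processed locally, and let $r_u,r_v$ be the shared downlink rates. Then

$$k=w_u+w_v,\qquad s=r_u-1+w_u/2,\qquad d=2-r_u-r_v-k/2.$$

The power budget reads $e^{r_u-1}+e^{r_v-1}\le2$. Since $e^x\ge1+x+x^2/6$ for $x\ge-1$, it implies $d+k/2\ge(r_u-1)^2/6$. Hence

$$d\ge-k/2,\qquad s\le k/2+\sqrt{6d+3k}.\tag{5}$$

Conversely, for small $s>0$, take $k=0$, $r_u=1+s$ and $r_v=1+\ln(2-e^s)$. This gives

$$d=-\ln\big(1-(e^s-1)^2\big)\le2s^2.\tag{6}$$

### Association gadget

Suppose the UE sends to $B$ at rate $y$ for a fraction $\rho$ of the time, and to $A$ at rate $x\in[0,1]$ otherwise. By convexity, constant rates are cheapest, and idle time can be counted with $A$. The cost is

$$q\big(3-(1-\rho)x-\rho y\big)+(1-\rho)e^2(e^x-1)+\rho(e^y-1)+(q-e^2)\rho y.$$

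Subtracting the nominal cost $3q-e^2-1$ gives

$$k=(1-\rho)\big[e^3(e^{x-1}-x)+1-x\big]+\rho\big[e^y-e^2(y-1)\big].$$

The first bracket is at least $1-x$. The second is at least $(2-y)^2/2$ for $y\ge0$, and at most $e^2(2-y)^2/2$ for $0\le y\le2$. The loads satisfy

$$s=(1-\rho)(1-x)+\rho(2-y)/2,\qquad d=\rho y/2.$$

If $y<1$, then $s\le k$. If $y\ge1$, then $\rho\le2d$, so $\rho|2-y|/2\le\sqrt{dk}$. In both cases,

$$d\ge0,\qquad s\le k+\sqrt{dk}.\tag{7}$$

### Lower bound on the cost

Give the source mean rate $2+\varepsilon$, and let it process $k_0$ packets locally. Its cost is $k_0$, and its extra load on $L_\alpha$ is $d_0=(\varepsilon-k_0)/2$. With $s_1=0$, the bottleneck constraints are

$$\sum_{\varsigma\in\mathcal S\setminus\{1\}:\ \varsigma'=\sigma}d_\varsigma+1_{\{\sigma=\alpha\}}d_0\le s_\sigma,\qquad\sigma\in\mathcal S.\tag{8}$$

All excess costs are nonnegative. So nominal operation is optimal at $\varepsilon=0$, and the minimum cost is unchanged for small $\varepsilon<0$.

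Let $\varepsilon>0$, and suppose the total excess cost is at most $\delta\in(0,1]$. Put $\tau_\sigma=\max(s_\sigma,\delta)$. The negative terms on the left of (8) sum to at least $-\delta/2$. Therefore

$$d_\sigma\le C\tau_{\sigma'},\qquad\varepsilon\le C\tau_\alpha.\tag{9}$$

By (5) and (7), $\tau_\sigma\le C\sqrt{\tau_{\sigma'}}$ for $\sigma\le1/2$, and $\tau_\sigma\le C\sqrt{\delta\tau_{\sigma'}}$ for $1/2<\sigma<1$. Both cases can be written as

$$\tau_\sigma\delta^{-\sigma}\le C\sqrt{\tau_{\sigma'}\delta^{-\sigma'}}.$$

Also $\tau_1\delta^{-1}=1$. Thus $M=\max_{\sigma\in\mathcal S}\tau_\sigma\delta^{-\sigma}$ satisfies $M\le\max(1,C\sqrt M)$. So $M$ is bounded, and $\varepsilon\le C\delta^\alpha$.

### Upper bound on the cost

For small $\delta$, take $\varepsilon=\delta^\alpha/9$, and $s_\sigma=\delta^\sigma/6$ for each $\sigma<1$.

- A sharing gadget achieves this with $k_\sigma=0$ and $d_\sigma\le\delta^{\sigma'}/18$, by (6).
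- An association gadget uses $x=1$, $\rho=\delta^{\sigma'}/18$ and $y=2-6\delta^{1-\sigma}$. Then $d_\sigma\le\delta^{\sigma'}/18$ and $k_\sigma\le e^2\delta$.
- The source offloads everything, so $d_0=\delta^\alpha/18$.

The left side of (8) has at most three terms, so (8) holds for every $\sigma<1$. Any extra load on $L_1$ is $O(\delta)$. It is removed at cost $O(\delta)$ by local processing at UE $v$ of the gadget at $1/2$, or at the source if $\alpha=1$.

The total excess cost is $O(\delta)$. Hence $H(\varepsilon\mathbf e)\asymp\varepsilon^{1/\alpha}$. If $\alpha=2^{-k}$, no association gadget occurs, which proves part 1.

### The fully priced variant

For $\alpha=1-2^{-k}$, stop $\mathcal S$ at $1/2$, place no gadget there, and make $L_{1/2}$ ample. For $\alpha=1$, keep $\mathcal S=\{1\}$. No sharing gadget remains. Give every unpriced transmitter price $1$.

If a UE offloads $f$ packets per slot, the new prices add a cost $\chi(f)$. Its second derivative lies between two positive constants on the feasible range. Let $f^0$ be the nominal value of $f$. Raise this UE's CPU price by $\chi'(f^0)$, leaving the wired prices unchanged.

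The total cost changes by an affine function of $\varepsilon$, which cancels in $H$, plus the following term for each UE:

$$\chi(f)-\chi(f^0)-\chi'(f^0)(f-f^0)\asymp(f-f^0)^2.$$

Here $f-f^0=d_\sigma-s_\sigma$ for a gadget, and $f-f^0=2d_0$ for the source.

All elements of $\mathcal S$ are at least $1/2$. So the new terms are $O(\delta)$ in the solution above, and also when the source rate is lowered by $\varepsilon$. The upper bound is preserved.

For the lower bound, the new terms are nonnegative, so (7) still applies. They also force $|d_\sigma-s_\sigma|\le C\sqrt\delta$ and $|d_0|\le C\sqrt\delta$. By (7) and the boundedness of $d_\sigma$, we get $d_\sigma\le C\sqrt\delta$ and $\varepsilon\le C\sqrt\delta$. Thus (9) holds with $\tau_{1/2}:=\sqrt\delta$, and the rest of the argument is unchanged.

For $\alpha\in\{1/2,1\}$ there is no gadget at all. This proves part 2. ∎

## Appendix C: Proof of Theorem 3

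We expand a curve of nearly optimal solutions in a Puiseux series. If some element of $\mathcal O$ is not enforced by a wireless component, we lower exponents in this series and contradict Lemma 2.

### The convex program

Write (1) in terms of flows, probabilities of resource levels, wireless rates $r_\ell$ and time shares $\rho_\ell$. There is one copy of these variables for each channel state, and links of zero gain are omitted in that state.

Let $\varphi_\ell(r)=(e^{r/\beta}-1)/g_\ell$, and let $\bar r_\ell$ be the rate at full power. The flow on link $\ell$ is at most $r_\ell$, and $0\le r_\ell\le\rho_\ell\bar r_\ell$. We fix $\rho_\ell=1$, except at UEs with several uplinks, where the shares are nonnegative and sum to at most $1$.

By Jensen's inequality, the cost can be taken to be a linear function plus positive multiples of $\rho_\ell\varphi_\ell(r_\ell/\rho_\ell)$ over the priced links. The only nonlinear constraints are the *budgets* $\sum_\ell\varphi_\ell(r_\ell)\le P_i$ of servers with several downlinks.

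Take two copies of this program, constrained to have opposite drifts $b(z)$ and $-b(z)$. Here $z$ lists all variables. Let $\mathcal P$ be the polytope of the linear constraints, and let $\mathcal C\subseteq\mathcal P$ be the feasible set. Let $F(z)$ be the total cost minus $2h^\star$.

The function $F$ is continuous and convex on $\mathcal P$, and $\min_{\mathcal C}F=0$. With $v$ and $\theta$ as in Lemma 2,

$$z\in\mathcal C,\quad F(z)=O(\delta)\quad\Longrightarrow\quad|\theta\cdot b(z)|=O(\delta^\alpha).\tag{10}$$

Each nonlinear cost term is a maximum of tangent planes:

$$\rho\varphi(r/\rho)=\max_{0\le x\le\bar r}\big[\rho\varphi(x)+\varphi'(x)(r-x\rho)\big].$$

The bracket is concave in the slope $\varphi'(x)$. By the minimax theorem, there are points $x_\ell$ whose tangent planes turn $F$ into an affine function $A$ with $A\ge0$ on $\mathcal C$. Taylor's theorem gives, on $\mathcal P$,

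$$F-A\asymp\sum_{\ell\text{ priced}}\frac{(r_\ell-x_\ell\rho_\ell)^2}{\rho_\ell},\qquad 0/0:=0.\tag{11}$$

### Orders along a curve

By (F1), choose a definable curve in $\mathcal C$ with $F\le\delta$ and $b=\varepsilon_v(\delta)v$. By (A2), some point of $\mathcal C$ has $b=0$ and satisfies all budgets strictly: scale down a solution for $(1+\eta)\lambda$. Mix this point into the curve with weight $\delta$, and call the result $z(\delta)$.

Along $z(\delta)$, we have $F=O(\delta)$ and $\theta\cdot b\asymp\delta^\alpha$, and every budget has slack at least $c\delta$. By (F2), $z(\delta)=\sum_\omega\delta^\omega z_\omega$. The limit $z_0$ lies in $\mathcal C$, with $F(z_0)=0$ and $b(z_0)=0$. Denote its rates by $r^0_\ell$.

For each budget, let $B_i(z)$ be $P_i$ minus the tangent plane at $z_0$ of the power used. Then, on $\mathcal P$,

$$B_i(z)-\operatorname{slack}_i(z)\asymp\sum_{\ell\text{ in budget }i}(r_\ell-r^0_\ell)^2.\tag{12}$$

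For an affine function of $z$, let $\operatorname{ord}$ denote its leading exponent along the curve, or $\infty$ if it vanishes identically. Ignore links with $\rho_\ell\equiv0$, which also have $r_\ell\equiv0$. Equations (11) and (12) give $\operatorname{ord}A\ge1$, $\operatorname{ord}B_i\le1$, and

$$2\operatorname{ord}(r_\ell-x_\ell\rho_\ell)\ge1+\operatorname{ord}\rho_\ell\qquad(\ell\text{ priced}),\tag{13}$$

$$2\operatorname{ord}(r_\ell-r^0_\ell)\ge\operatorname{ord}B_i\qquad(\ell\text{ in budget }i).\tag{14}$$

Call a number $\omega$ *pinned* if some instance of (13) or (14) holds with both sides equal to $2\omega$.

- A priced link pins at most one number through (13), and that number is at least $1/2$. It exceeds $1/2$ only if $\rho_\ell$ is variable, so that the link belongs to a UE with several uplinks.
- A budget pins at most one number through (14), and that number is at most $1/2$. It is below $1/2$ only if the server's power is unpriced. Otherwise (13) with $\rho_\ell=1$ forces $x_\ell=r^0_\ell$ and $\operatorname{ord}(r_\ell-r^0_\ell)\ge1/2$.

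Each physical component appears at most $2\Gamma$ times in the program. So it remains to prove that every element of $\mathcal O$ is pinned.

### Lowering the exponents

Put $\alpha_i=2^i\alpha\bmod1$. Suppose $m$ is the first index for which $\alpha_m$ belongs to $\mathcal O$ and is not pinned. Then $\alpha_0,\dots,\alpha_m$ all lie in $\mathcal O$. They are distinct, since a repetition would make $\alpha_m$ equal to an earlier element.

In the series for $z(\delta)$, replace the exponent $\alpha_i$ by $\alpha_i-2^i\eta$ for $0\le i\le m$. Call the new curve $\tilde z(\delta)$. For small $\eta>0$, the exponents keep their relative order. Every affine function therefore keeps its leading coefficient, and its order changes only if it was one of these $\alpha_i$.

In particular, for small $\delta$, the new curve stays in $\mathcal P$, with $A=O(\delta)$ and $B_i>0$. Inequalities (13) and (14) also survive:

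- A strict inequality survives if $\eta$ is small.
- If the left side is not lowered, the inequality survives because the right side cannot increase.
- Otherwise equality holds, with left side $2\alpha_i$. Then $\alpha_i$ is pinned, so $i<m$. In (13), $\operatorname{ord}\rho_\ell=2\alpha_i-1=\alpha_{i+1}$. In (14), the facts $\operatorname{ord}B\le1$ and $\alpha_i\ne1/2$ give $\operatorname{ord}B=2\alpha_i=\alpha_{i+1}$. Either way, both sides decrease by $2^{i+1}\eta$.

By (11) and (13), $F(\tilde z)=O(\delta)$. By (14), $\sum_\ell(\tilde r_\ell-r^0_\ell)^2\le CB_i(\tilde z)$ for each budget.

Set $\hat z=z_0+s(\tilde z-z_0)$ for a small constant $s>0$. Since $B_i(z_0)\ge0$, equation (12) gives

$$\operatorname{slack}_i(\hat z)\ge(s-Cs^2)B_i(\tilde z)\ge0.$$

So $\hat z\in\mathcal C$, and convexity gives $F(\hat z)=O(\delta)$. However, $\theta\cdot b(\hat z)\asymp\delta^{\alpha-\eta}$, which contradicts (10). ∎
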